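\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{rem}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\e}{\epsilon}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\cA}{{\mathcal A}}

\title{Inverse Theorems and Saturation for Greedy Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider Orthogonal Matching Pursuit and its weak version for minimizing a
uniformly smooth and uniformly convex function on a Hilbert space with an
orthonormal basis. We compute the slowest possible convergence of these
algorithms from the coefficients of the minimizer. This gives, for every power
rate, a necessary and sufficient condition on the minimizer. The rate proved by
Nguyen and Petrova for sparse minimizers turns out to be the saturation order.

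\noindent
{\bf Key Words:} Greedy Algorithms, Convex Optimization, Approximation Classes,
Saturation.
\end{abstract}

\maketitle

\section{Introduction}

Many problems in statistics and signal processing ask for the minimum of a convex
function $E$ of a very large, or infinite, number of variables. Greedy algorithms
approach the minimum through sparse points, adding one element of a dictionary at
each step, and they admit error estimates that do not involve the dimension, see
\cite{T1,T2,T3,Z}. Such an estimate rests on a hypothesis about the shape of $E$
and on a hypothesis about its minimizer. We fix the first hypothesis and ask what
the second one has to be.

We work in the setting of Nguyen and Petrova \cite{NP}. Let $H$ be a real Hilbert
space with an orthonormal basis $\{\varphi_j\}_{j=1}^\infty$. Fix exponents
$1<q\le 2\le p<\infty$ and write $q':=q/(q-1)$. We call a convex function $E$ on
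$H$ {\it admissible} if it attains its minimum at a point $\bar x$, the set
$\Omega:=\{x:\ E(x)\le E(0)\}$ is bounded, and the following three conditions hold
with some positive $M_0,M,\alpha,\beta$.

\vskip .1in
\noindent
{\bf Condition 0:} $E$ is Frechet differentiable on $\Omega$, and $\|E'(x)\|\le M_0$ there.

\vskip .1in
\noindent
{\bf Condition 1:} $E(x+y)-E(x)-\lan E'(x),y\ran\le\alpha\|y\|^q$ for $x\in\Omega$, $\|y\|\le M$.

\vskip .1in
\noindent
{\bf Condition 2:} $E(x+y)-E(x)-\lan E'(x),y\ran\ge\beta\|y\|^p$ for $x\in\Omega$, $\|y\|\le M$.
\vskip .1in

Let $x_k$ be the output of $k$ steps of Orthogonal Matching Pursuit, OMP(co), and
let $e_k:=E(x_k)-E(\bar x)$. Temlyakov \cite{T1} obtained the rate
$e_k=O(k^{1-q})$ when the coefficients of $\bar x$ are summable, with no use of
{\bf Condition 2}. For $p>q$ and finitely supported $\bar x$, Nguyen and Petrova
obtained
$$
e_k=O(k^{-a_*}),\qquad a_*:=\frac{p(q-1)}{p-q}.
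$$
For a fixed sparse minimizer this is never the true order. Indeed,
$x_k\to\bar x$, so the whole support of $\bar x$ is eventually selected and the
algorithm stops. It is then natural to ask to which minimizers the exponent $a_*$
really belongs. More generally, for $a>0$ we ask for a description of the class
$$
\cA^a:=\{\bar x\in H:\ e_k=O(k^{-a})\ \text{for every admissible $E$ with minimizer $\bar x$}\},
$$
where the estimate is required for every way of breaking ties.

Our main results are Theorem \ref{Trate} and Theorem \ref{Tclass}. The first one
bounds the number of steps needed to reach a given accuracy by an explicit integral
formed from the coefficients of $\bar x$. It also shows that, when infinitely many
coefficients vanish, a single objective function attains this bound up to constants
at all accuracies. The second one identifies all the classes $\cA^a$. For example,
let $p>q$ and let $c_1\ge c_2\ge\dots$ be the absolute values of the coefficients
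of $\bar x$. Then
$$
\bar x\in\cA^{q-1}\iff \sup_n\sum_{i=n}^{n^2}c_i<\infty .
$$
This class lies strictly between $\ell_1$ and weak $\ell_1$, and it depends on
neither $p$ nor $q$. At the exponent of \cite{NP} we have
$$
\bar x\in\cA^{a_*}\iff \text{there is $m$ such that } c_{n+m}\le c_n/2 \text{ for all } n.
$$
The rate $o(k^{-a_*})$ is guaranteed only for finitely supported $\bar x$. Thus
$k^{-a_*}$ is the saturation order of OMP(co): no decay of infinitely many nonzero
coefficients, however fast, improves on it. All the other classes with $a<a_*$ are
weak $\ell_\tau$ spaces. We also find the worst stopping time for each sparse
minimizer (Theorem \ref{Tstop}), and we extend all of this to the Weak Chebyshev
Greedy Algorithm, WCGA(co) (Theorem \ref{Tweak}).

Some of the direct estimates have predecessors. For $a<q-1$, the sufficiency of our
condition is essentially contained in \cite{T1}. Our converse therefore shows that
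{\bf Condition 2} brings no gain in this range. For $p=q=2$, Lebesgue type
inequalities were proved in \cite{Z,T2}, and termination after a number of steps
proportional to the sparsity is due to Zhang \cite{Z}. Lower bounds for the
orthogonal greedy algorithm, such as those in \cite{BT,SX}, keep the objective
quadratic and construct a bad dictionary. Here the basis and the minimizer are
given, and the objective has to be constructed. To our knowledge, no inverse
theorem was known in this setting. The model for such a theorem is the classical
description of the approximation classes of best $n$-term approximation, see
\cite{D}, which corresponds to $E(x)=\|x-\bar x\|^2$.

Our lower bound prescribes a whole run of the algorithm and then fits a function
to it. Convergence curves were prescribed for GMRES in \cite{GPS}, and
interpolation of iterates by convex functions is the basis of \cite{THG}. The
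interpolation formula that we use comes from \cite{ALM}.

\section{Conditions on $E$}

In this section, we record two consequences of the conditions and show how to
construct functions that satisfy them. By the {\it constants of $E$} we mean
$p,q,\alpha,\beta,M,M_0$ and a bound for the diameter of $\Omega$.

\subsection{Two consequences of the conditions}
The following estimates are implicit in \cite{NP}.

\begin{lemma}
\label{Lcons}
Let $E$ be admissible. There are $\beta_0,\kappa>0$, depending only on the
constants of $E$, such that for $x\in\Omega$ and $\|y\|=1$,
$$
E(x)-E(\bar x)\ge\beta_0\|x-\bar x\|^p,\qquad
\inf_{t}E(x+ty)\le E(x)-\kappa|\lan E'(x),y\ran|^{q'}.
$$
\end{lemma}

\begin{proof}
{\bf Condition 2} at $\bar x$ and convexity along the segment $[\bar x,x]$ give the
first estimate with $\beta_0=\beta\min\{1,(M/\operatorname{diam}\Omega)^{p-1}\}$.
For the second, let $s:=|\lan E'(x),y\ran|\le M_0$ and
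$\alpha_0:=\max\{\alpha,M_0M^{1-q}\}$. Then $t:=(s/(2\alpha_0))^{1/(q-1)}\le M$. By
{\bf Condition 1}, one of the moves $\pm ty$ lowers $E$ by at least
$st-\alpha_0t^q=\frac12(2\alpha_0)^{1-q'}s^{q'}$.
\end{proof}

\subsection{Admissible functions with prescribed values and derivatives}
In the next lemma the index $k=K$ is included even when $K=\infty$.

\begin{lemma}
\label{Lext}
Let $1\le K\le\infty$ and $B\ge1$. Let $x_k,h_k\in H$, $0\le k\le K$, and
$2\ge e_0>e_1>\dots>e_K=0$ be given, with $x_0=0$, $x_K=\bar x$ and $h_K=0$. Assume
that for all $j<k\le K$, with $d:=e_j-e_k$,
\begin{align}
\lan h_k,x_j-x_k\ran&=0, & \lan h_j,x_k-x_j\ran&\ge 2d, \label{ext1}\\
\|h_j-h_k\|&\le Bd^{1/q'}, & \|x_j-x_k\|&\le Be_j^{1/p-1/2}d^{1/2}. \label{ext2}
\end{align}
Then there is a strictly convex admissible function $E$, whose constants depend
only on $p,q,B$, such that $E(x_k)=e_k$ and $E'(x_k)=-h_k$ for $0\le k\le K$.
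\end{lemma}

\begin{proof}
We look for $E=F+R$, where $R(x):=(2p^2B^p)^{-1}\|x-\bar x\|^p$. Let $j<k$. By
\eqref{ext2} for the pairs $(j,K)$ and $(k,K)$, both $x_j$ and $x_k$ lie in the ball
with center $\bar x$ and radius $Be_j^{1/p}$. On this ball $R'$ has Lipschitz
constant at most $\frac12B^{-2}e_j^{1-2/p}$. Since $d\le e_j\le2$, it follows that
\begin{equation}
\label{Rest}
\lan R'(x_j)-R'(x_k),x_j-x_k\ran\le d/2,\qquad \|R'(x_j)-R'(x_k)\|\le d^{1/q'}.
\end{equation}
Define
$$
\xi_k:=-h_k-R'(x_k),\qquad \ell_k(x):=e_k-R(x_k)+\lan\xi_k,x-x_k\ran .
$$
For $j\ne k$, in either order, \eqref{ext1} gives
$e_j-e_k+\lan h_k,x_j-x_k\ran\ge|e_j-e_k|$. The convexity of $R$ and \eqref{Rest}
give $R(x_j)-R(x_k)-\lan R'(x_k),x_j-x_k\ran\le|e_j-e_k|/2$. Hence
$$
\ell_j(x_j)-\ell_k(x_j)\ge\tfrac12|e_j-e_k|\ge\alpha_1^{1-q'}\|\xi_j-\xi_k\|^{q'},
$$
where $\alpha_1$ is defined by $\alpha_1^{1-q'}=\frac12(2B)^{-q'}$. Young's
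inequality $st\le\alpha_1^{1-q'}s^{q'}+\alpha_1t^q$ now shows that
$$
U_j(x):=\ell_j(x)+\alpha_1\|x-x_j\|^q\ge\ell_k(x)\qquad\text{for all } j,k \text{ and } x\in H.
$$
As in \cite{ALM}, let $F(x)$ be the infimum of $\sum_i\lambda_iU_{k_i}(z_i)$ over
all finite convex combinations $x=\sum_i\lambda_iz_i$ and all indices $k_i$. Then
$F$ is convex and $\ell_k\le F\le U_k$ for every $k$. Thus $F$ is continuous,
$F(x_k)=\ell_k(x_k)$ and $F'(x_k)=\xi_k$.

The parallelogram law gives $\|z+y\|^q+\|z-y\|^q\le2\|z\|^q+2\|y\|^q$. Shifting all
the $z_i$ by $\pm y$, we obtain $F(x+y)+F(x-y)-2F(x)\le2\alpha_1\|y\|^q$. So any
subgradient $\xi$ of $F$ at $x$ satisfies
$$
0\le F(x+y)-F(x)-\lan\xi,y\ran\le2\alpha_1\|y\|^q,
$$
and $F$ is Frechet differentiable everywhere.

The function $E=F+R$ has the required values and derivatives. Taking $k=K$ above,
we see that $0\le F(x)\le\alpha_1\|x-\bar x\|^q$. Therefore
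$\Omega\subset\{R\le2\}$ is bounded, and $E'$ is bounded on it. {\bf Condition 1}
holds with $M=1$, since $R'$ is Lipschitz on bounded sets. {\bf Condition 2} and
strict convexity follow from the standard inequality
$\|z+y\|^p-\|z\|^p-p\|z\|^{p-2}\lan z,y\ran\ge2^{2-p}\|y\|^p$.
\end{proof}

\section{Greedy algorithms for optimization}

In this section, we recall the two algorithms. We write $\|\cdot\|_1$ and
$\|\cdot\|_\infty$ for the $\ell_1$ and $\ell_\infty$ norms of the coefficients of a
vector. Let $t_k\in(0,1]$, $k\ge1$.

\vskip .1in
\noindent
{\bf Weak Chebyshev Greedy Algorithm (WCGA(co)):}
\begin{itemize}
\item {\bf Step $0$}: Set $x_0:=0$ and $V_0:=\{0\}$.
\item {\bf Step $k+1$}: This step is made only if $E'(x_k)\ne0$. Select a basis
vector $\psi_k$ with $|\lan E'(x_k),\psi_k\ran|\ge t_{k+1}\|E'(x_k)\|_\infty$, and let
$x_{k+1}$ be the minimizer of $E$ on $V_{k+1}:=\operatorname{span}\{\psi_0,\dots,\psi_k\}$.
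\end{itemize}

\noindent
{\bf Orthogonal Matching Pursuit (OMP(co))} is the case $t_k=1$, $k\ge1$.
\vskip .1in

A {\it run} is any sequence of choices allowed by these rules. We denote its number
of steps by $K\le\infty$, and put $e_k:=0$ for $k>K$. Let $P_k$ be the orthogonal
projection onto $V_k$, and let
$$
v_k:=\bar x-P_k\bar x,\qquad d_k:=e_k-e_{k+1},\qquad T_k:=\sum_{i=1}^kt_i^{q'}.
$$
We have $x_k\in\Omega$ and $E'(x_k)\perp V_k$. Convexity and Lemma \ref{Lcons}
therefore give, for $k<K$,
\begin{gather}
\beta_0\|v_k\|^p\le e_k\le-\lan E'(x_k),v_k\ran, \label{run1}\\
\kappa\|E'(x_k)\|^{q'}\le e_k,\qquad
\kappa\bigl(t_{k+1}\|E'(x_k)\|_\infty\bigr)^{q'}\le d_k. \label{run2}
\end{gather}
The result that we are going to sharpen reads as follows.

\begin{theorem}[\cite{NP}]
\label{TNP}
Let $p>q$, let $E$ be admissible, and let $\bar x$ have $s$ nonzero coefficients.
Then the errors of OMP(co) satisfy $e_k\le Cs^{\frac{pq}{2(p-q)}}k^{-a_*}$, $k\ge2$,
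with $C=C(E,p,q)$.
\end{theorem}

\section{Main results}

In this section, we prove the direct and the inverse estimates. Replacing $E$ by
$E(\lambda\,\cdot)$, $\lambda>0$, or $\varphi_j$ by $-\varphi_j$, affects neither
admissibility nor the errors. We therefore assume that $0<\|\bar x\|\le1$ and that
$$
\bar x=\sum_nc_n\chi_n,\qquad c_1\ge c_2\ge\dots\ge0,
$$
where the $\chi_n$ are distinct basis vectors. Inequalities between vectors are
understood coefficientwise. We define
\begin{equation}
\label{defN}
r_n:=\Bigl(\sum_{i\ge n}c_i^2\Bigr)^{1/2},\qquad
A(u):=\sum_{n:\ r_n^p\le u<2r_n^q}c_n,\qquad
N(\e):=\int_\e^\infty\Bigl(\frac{A(u)}u\Bigr)^{q'}du .
\end{equation}
For $u>0$ the sum $A(u)$ has finitely many terms, and it vanishes for
$u\ge2r_1^q$. It collects the coefficients that matter when the error is about $u$.
By {\bf Condition 2}, the part of $\bar x$ not yet found has norm $O(u^{1/p})$. By
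{\bf Condition 1}, a part of norm much smaller than $u^{1/q}$ can be neglected.

\subsection{Auxiliary lemmas}

We begin with some properties of $A$. For $L\ge2$ and $\rho>0$, let
$$
A_L(u):=\sum_{n:\ r_n^p/L\le u<Lr_n^q}c_n,\qquad
W(\rho):=\sum_{n:\ \rho/2<r_n\le\rho}c_n,
$$
and let $\nu(\rho)$ be the number of terms in $W(\rho)$.

\begin{lemma}
\label{Lwin}
Let $I:=\lceil\log_2L\rceil$. Then
\begin{gather}
A_L(u)\le\sum_{|i|\le I}A(2^iu),\qquad
\int_\e^\infty\Bigl(\frac{A_L(u)}u\Bigr)^{q'}du\le C(L,q)N(2^{-I}\e), \label{win1}\\
A(u)\le8u^{1/q}N(u/2)^{1/q'}, \label{win2}\\
W(\rho)\le\rho\,\nu(\rho)^{1/2}\le6\bigl(W(\rho)+W(\rho/2)\bigr). \label{win3}
\end{gather}
\end{lemma}

\begin{proof}
Since $r_n\le1$, the endpoints of $J_n:=[r_n^p,2r_n^q)$ have ratio at least $2$. If
$c_n$ appears in $A_L(u)$, then $2^iu\in J_n$ for some $|i|\le I$. This proves the
first part of \eqref{win1}, and a change of variables gives the second.

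If $u\in J_n$, then $J_n\cap[u/2,2u]$ has length at least $u/2$. Hence
$\frac u2A(u)\le\int_{u/2}^{2u}A$, and \eqref{win2} follows from H\"older's
inequality.

The left part of \eqref{win3} is the Cauchy--Schwarz inequality. For the right
part, let $\nu(\rho)>0$ and let $c_l$ be the last term of $W(\rho)$. Then
$c_l\le\rho\,\nu(\rho)^{-1/2}$, and
$$
c_l\bigl(W(\rho)+W(\rho/2)\bigr)\ge\sum_{n\ge l:\ r_n>\rho/4}c_n^2
\ge\frac{\rho^2}4-\frac{\rho^2}{16}\ge\frac{\rho^2}6. \qedhere
$$
\end{proof}

The next lemma is the direct estimate.

\begin{lemma}
\label{Lup}
Let $E$ be admissible with minimizer $\bar x$. Then every run of WCGA(co) satisfies
$T_k\le CN(e_k/C)$ for all finite $k\le K$, where $C$ depends only on the constants
of $E$.
\end{lemma}

\begin{proof}
Fix $k<K$ and put $g:=E'(x_k)$,
$$
\rho:=(e_k/\beta_0)^{1/p},\qquad
\delta:=\min\{\rho,\tfrac12\kappa^{1/q'}e_k^{1/q}\},\qquad
S:=\sum_{n:\ \delta<r_n\le2\rho}c_n .
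$$
The vector $v_k$ is the sum of the terms $c_n\chi_n$ that have not been selected,
and $\|v_k\|\le\rho$ by \eqref{run1}. Split it as $v'+v''+v'''$ according to whether
$r_n>2\rho$, $\delta<r_n\le2\rho$ or $r_n\le\delta$. Then $\|v''\|_1\le S$ and
$\|v'''\|\le\delta$.

Suppose that $v'\ne0$, and let $m$ be the last index with $r_m>2\rho$. All nonzero
coefficients of $v'$ are at least $c_m$, so $c_m\le\rho$ and
$\|v'\|_1\le\rho^2/c_m$. On the other hand,
$c_mS\ge r_m^2-c_m^2-\delta^2\ge2\rho^2$. Thus $\|v'\|_1\le S/2$ in all cases. From
\eqref{run1} and \eqref{run2} we get
$$
e_k\le\tfrac32S\|g\|_\infty+\delta\|g\|\le\tfrac32S\|g\|_\infty+\tfrac12e_k,
$$
that is, $e_k\le3S\|g\|_\infty$.

Let $L:=\max\{2,\beta_0,2^{p+1}/\beta_0,2^q\kappa^{1-q}\}$ and $u\in[e_k/2,e_k]$.
Since $r_n\le1$, every term of $S$ appears in $A_L(u)$. Hence
$A_L(u)/u\ge(3\|g\|_\infty)^{-1}$. Such $u$ fill at least half of $[e_{k+1},e_k]$,
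so by \eqref{run2}
$$
\int_{e_{k+1}}^{e_k}\Bigl(\frac{A_L(u)}u\Bigr)^{q'}du
\ge\frac{d_k}2\,(3\|g\|_\infty)^{-q'}\ge\frac\kappa2\,3^{-q'}t_{k+1}^{q'}.
$$
We sum these inequalities and apply \eqref{win1}.
\end{proof}

We now give conditions under which prescribed selections and prescribed errors come
from an admissible function. The symbols $V_k,P_k,v_k,d_k$ are formed from the
prescribed data as in \S3.

\begin{lemma}
\label{Lreal}
Let $1\le K\le\infty$, let $\psi_k$, $0\le k<K$, be distinct basis vectors, and let
$2\ge e_0>e_1>\dots$, with $e_K=0$ if $K<\infty$ and $e_k\to0$ otherwise. Put
$z_k:=\lan\bar x,\psi_k\ran$. Suppose that there are $B\ge1$, numbers $\gamma_k>0$
and vectors $w_k\ge0$, $k<K$, such that
\begin{itemize}
\item[(a)] $\|v_k\|\le Be_k^{1/p}$ for all finite $k\le K$;
\item[(b)] $w_k\perp V_k$, $\ \|w_k\|_\infty\le B\gamma_k$, $\ \|w_k\|\le Be_k^{1/q'}$
and $\lan w_k,\bar x\ran\ge e_k$;
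\item[(c)] $\gamma_k\le B\gamma_j$ for $j<k$;
\item[(d)] $t_{k+1}\gamma_k\le Bd_k^{1/q'}$;
\item[(e)] for each $k$, either $d_k^{1/q'}\le\gamma_k$ or $e_k\le B\gamma_kz_k$.
\end{itemize}
Then there is an admissible $E$ with minimizer $\bar x$, whose constants depend only
on $p,q,B$, and a run of WCGA(co) on $E$ with selections $\psi_k$ and errors $e_k$.
If all $t_k=1$, there is no other run.
\end{lemma}

\begin{proof}
We construct data for Lemma \ref{Lext}. We put $e_K:=0$ also when $K=\infty$.
Throughout, $j<k\le K$, $d:=e_j-e_k$, and $C$ depends only on $p,q,B$. Let
$b_i:=d_i^{1/2}e_i^{1/q-1/2}$. Since $1<q\le2$, we have $d_i/b_i\le d_i^{1/q'}$ and
\begin{equation}
\label{bsum}
\sum_{j\le i<k}b_i^2\le e_j^{2/q-1}d,\qquad
\sum_{j\le i<k}\Bigl(\frac{d_i}{b_i}\Bigr)^2\le\int_{e_k}^{e_j}u^{1-2/q}\,du
\le\frac{q'}2\,d^{2/q'}.
\end{equation}

\noindent
{\bf Step 1: the points.}
Suppose that $\mu_i\ge0$ and $\theta_i>0$ satisfy
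$\sum_{\theta_i\le u}\mu_i^2\le D^2u^{2/p}$ for all $u>0$, and let
$$
X(u):=\sum_i\mu_i\min\{1,u/\theta_i\}\psi_i,\qquad u\ge0.
$$
Grouping the terms with $2^mu<\theta_i\le2^{m+1}u$, we find that
$\|X(u)\|^2\le D^2u^{2/p}(1+\sum_{m\ge0}2^{m+1}4^{-m})=5D^2u^{2/p}$. Moreover,
$\frac{u'}uX(u)\le X(u')\le X(u)$ for $0\le u'<u$. Hence
\begin{equation}
\label{ramp}
\|X(u)-X(u')\|\le3Du^{1/p-1}(u-u').
\end{equation}
We use this twice. Let $Y$ be the function $X$ formed with $z_i,e_i$ in place of
$\mu_i,\theta_i$. By (a), we can take $D=B$ for it. Let $Z$ be the function $X$
formed with
$$
\mu_i:=b_i,\qquad \theta_i:=(12B^2)^{-p}e_i^{p/q}.
$$
By \eqref{bsum} with $k=K$, we can take $D=12B^2$ for it. We define $x_K:=\bar x$ and
$$
x_k:=\bar x-Y(e_k)+P_kZ(e_k),\qquad k<K.
$$
It follows from (a) that $\bar x=\sum_iz_i\psi_i$, and therefore
\begin{equation}
\label{xform}
\bar x-Y(e_k)=\sum_{i<k}(1-e_k/e_i)z_i\psi_i\ge0.
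\end{equation}
Thus $x_k\in V_k$, $x_k\ge0$ and $x_0=0$. By \eqref{ramp}, \eqref{bsum} and
$d\le e_j\le2$,
$$
\|x_j-x_k\|\le Ce_j^{1/p-1}d+e_j^{1/q-1/2}d^{1/2}\le Ce_j^{1/p-1/2}d^{1/2}.
$$

\noindent
{\bf Step 2: the derivatives.}
The numbers $\gamma_k^*:=(1+2^{-k})B\sup_{i\ge k}\gamma_i$ decrease strictly, and
$t_{k+1}\gamma_k^*\le Cd_k^{1/q'}$ by (c) and (d). For $k<K$, let
\begin{gather*}
h_k^1:=\frac1{e_k}\sum_{i\ge k}d_iw_i,\qquad
h_k^2:=\sum_{i\ge k}\min\Bigl\{\gamma_i,\frac{d_i}{b_i}\Bigr\}\psi_i,\\
h_k^3:=\sum_{i\ge k}t_{i+1}\gamma_i^*\Bigl(1-\frac{e_k-e_i}{d_i}\Bigr)_+\psi_i,
\end{gather*}
and let these three vectors be zero for $k=K$. Let $h_k$ be their coefficientwise
maximum. Then $h_k\ge0$ and $h_k\perp V_k$. We claim that
\begin{equation}
\label{hold}
\|h_j-h_k\|\le Cd^{1/q'}.
\end{equation}
The case $k=K$ shows in particular that $h_j\in H$. It is enough to prove
\eqref{hold} for each of the three parts.

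The vector $h_k^1$ is an average of the $w_i$, $i\ge k$, so
$\|h_k^1\|\le Be_k^{1/q'}$. Therefore
$$
\|h_j^1-h_k^1\|=\frac1{e_j}\Bigl\|\sum_{j\le i<k}d_iw_i-d\,h_k^1\Bigr\|
\le2B\frac d{e_j}e_j^{1/q'}\le2Bd^{1/q'}.
$$
For $h^2$ we use \eqref{bsum}. For $h^3$, call $i\ge k$ {\it active at $k$} if
$d_i>e_k-e_i$. For such an index, $d_i$ exceeds the sum of all $d_l$ with
$k\le l<i$. Hence an interval $(y,2y]$ contains $d_i$ for at most two indices
active at $k$. The coefficient of $\psi_i$ in $h_j^3-h_k^3$ vanishes unless $i$ is
active at $j$ or at $k$, and its absolute value is at most
$Cd_i^{1/q'}\min\{1,d/d_i\}$. Summing over the intervals $(2^md,2^{m+1}d]$,
$m\in\mathbb Z$, we obtain \eqref{hold}.

\noindent
{\bf Step 3: the inner products.}
We show that
\begin{equation}
\label{pair}
\lan h_j,x_k\ran\ge\frac d{4B}.
\end{equation}
By (b), $\lan h_j^1,\bar x\ran\ge e_j^{-1}\sum_{i\ge j}d_ie_i\ge e_j/2$. If
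$e_k\le\theta_j$, then \eqref{xform} and \eqref{ramp} give
$$
\lan h_j,x_k\ran\ge\lan h_j^1,\bar x-Y(e_k)\ran
\ge\frac{e_j}2-3B^2e_j^{1/q'}e_k^{1/p}\ge\frac{e_j}4 .
$$
If $e_k>\theta_j$, then $e_k>\theta_i$ for all $i\ge j$. For $j\le i<k$ we then have
$$
\lan x_k,\psi_i\ran\ge b_i+\frac{d_iz_i}{e_i},\qquad
\lan h_j,\psi_i\ran\ge\min\Bigl\{\gamma_i,\frac{d_i}{b_i}\Bigr\}.
$$
If $d_i/b_i\le\gamma_i$, the product of these two coefficients is at least $d_i$.
Otherwise $\gamma_i<d_i^{1/q'}$, and by (e) the product is at least
$\gamma_id_iz_i/e_i\ge d_i/B$. Summing over $i$ proves \eqref{pair}.

\noindent
{\bf Step 4: the run.}
Since $x_j\in V_j\subset V_k$, $h_j\perp V_j$ and $h_k\perp V_k$, the data
$x_k,\ 8Bh_k,\ e_k$ satisfy \eqref{ext1}, and they satisfy \eqref{ext2} with $C$ in
place of $B$. Let $E$ be the function from Lemma \ref{Lext}. Then
$E'(x_k)\perp V_k$, so $x_k$ is the unique minimizer of $E$ on $V_k$. For $k<K$, the
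coefficient of $\psi_k$ in $h_k$ lies in $[t_{k+1}\gamma_k^*,\gamma_k^*]$, and all
the other coefficients are smaller than $\gamma_k^*$. So $\psi_k$ is an allowed
choice, and it is the only one when $t_{k+1}=1$.
\end{proof}

\begin{rem}
For OMP(co) and a convex sequence $\{e_k\}$, conditions {\rm(c)--(e)} hold with
$\gamma_k=d_k^{1/q'}$. With this choice {\rm(a)} and {\rm(b)} are also necessary: use
\eqref{run1} and \eqref{run2}, and let $w_k$ be the coefficientwise absolute value of
$E'(x_k)$. Thus, up to the normalization of $e_0$, the lemma describes all runs with
a convex error curve.
\end{rem}

Our last lemma produces a run that is as slow as Lemma \ref{Lup} allows.

\begin{lemma}
\label{Llow}
Let $T_k\to\infty$.

\noindent
{\rm(i)} If infinitely many coefficients of $\bar x$ vanish, then there is an
admissible $E$ with minimizer $\bar x$, whose constants depend only on $p,q$, and a
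run of WCGA(co) on $E$ such that
\begin{equation}
\label{low}
N(e_k)\le(8/7)^{q'}T_k,\qquad k=0,1,\dots.
\end{equation}
If all $t_k=1$, there is no other run.

\noindent
{\rm(ii)} For any $\bar x$ with infinite support the same holds, except that $N$ in
\eqref{low} is formed from a subsequence $\{c_n'\}$ of $\{c_n\}$. This subsequence
contains $c_1$ and at least one of any two consecutive terms.
\end{lemma}

\begin{proof}
Steps 1--3 prove (i). For $u>0$, let
$$
S_n(u):=\sum_{i\ge n:\ u\le36r_i^q}c_i,\qquad
G_n(u):=\frac u{S_n(u)+u^{1/q}},\qquad \Gamma_n:=12r_n^{p-2}c_n,
$$
and let $G_n(0):=0$. The function $G_n(u)$ is nondecreasing in $n$ and in $u$, it is
left continuous in $u$, and $G_n(u)\le u^{1/q'}$. If $0<u\le9r_n^q$, then the indices
$i\ge n$ omitted from $S_n(u)$ have $r_i<r_n/2$. Hence
$c_nS_n(u)\ge\frac34r_n^2$, and
\begin{equation}
\label{Gest}
G_n(u)\le\frac{4uc_n}{3r_n^2},\qquad 0<u\le9r_n^q.
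\end{equation}

\noindent
{\bf Step 1: the selections and the errors.}
We select $\chi_1,\chi_2,\dots$ in this order, with other basis vectors in between.
Let $n_k$ be the index of the first $\chi_n$ that is not among
$\psi_0,\dots,\psi_{k-1}$. We start from $n_0:=1$, $e_0:=2r_1^q$. Given $n=n_k$ and
$e_k>0$, we put
$$
\gamma_k:=G_n(e_k),\qquad
\tilde e_k:=e_k-\tfrac18(t_{k+1}\gamma_k)^{q'}\ge\tfrac78e_k,
$$
and make one of two kinds of step.
\begin{itemize}
\item {\it Idle step}, if $e_k\ge r_n^p$. Let $\psi_k$ be a new basis vector
orthogonal to $\bar x$, and let $e_{k+1}:=\tilde e_k$.
\item {\it Support step}, if $e_k<r_n^p$. Let $\psi_k:=\chi_n$, and let $e_{k+1}$ be
the largest $u\in[0,\tilde e_k]$ such that $u\le36r_{n+1}^q$ and
$G_{n+1}(u)\le\Gamma_n$. We call the step a {\it jump} if $e_{k+1}<\tilde e_k$.
\end{itemize}
A support step with $r_{n+1}=0$ gives $e_{k+1}=0$, and then we stop with $K:=k+1$.
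We claim that
\begin{equation}
\label{inv}
\tfrac12r_{n_k}^p\le e_k\le36r_{n_k}^q .
\end{equation}
This holds for $k=0$ and is preserved by idle steps. The upper bound is preserved by
support steps by definition.

Consider a support step. We have $\gamma_k\le e_k^{1/q'}\le1$, and
$\gamma_k\le\frac43r_n^{p-2}c_n$ by \eqref{Gest}. Thus
$\gamma_k^{q'}\le\gamma_k^2\le2r_n^{p-2}c_n^2$, and
\begin{equation}
\label{drop}
e_k-\tilde e_k\le\tfrac14(r_n^p-r_{n+1}^p).
\end{equation}
This gives \eqref{inv} for $k+1$ when there is no jump. If $r_{n+1}\ge r_n/3$, then
$\tilde e_k\le9r_{n+1}^q$ and \eqref{Gest} gives $G_{n+1}(\tilde e_k)\le\Gamma_n$, so
there is no jump. If $r_{n+1}<r_n/3$, then
$u=2r_{n+1}^p\le\frac29r_n^p\le\tilde e_k$, and by \eqref{Gest} this $u$ meets both
requirements in the definition of $e_{k+1}$. So at a jump we have
\begin{equation}
\label{jump1}
r_{n+1}<r_n/3,\qquad r_n^2\le\tfrac98c_n^2,\qquad e_{k+1}\ge2r_{n+1}^p,
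\end{equation}
which completes the proof of \eqref{inv}. For a value $u$ skipped by a jump, either
$S_{n+1}(u)=0$ or $G_{n+1}(u)>\Gamma_n$. In both cases
\begin{equation}
\label{jump2}
\frac{S_{n+1}(u)}u\le\frac1{\Gamma_n}\le\frac{c_n}{2r_n^p},\qquad e_{k+1}<u\le\tilde e_k.
\end{equation}
If the construction does not stop, then $e_k\to0$. Otherwise
$\gamma_k\ge G_1(\lim_ie_i)>0$ for all $k$, and $T_k\to\infty$ would contradict
$\sum_kd_k\le e_0$.

\noindent
{\bf Step 2: Lemma \ref{Lreal} applies with $B=37$.}
Condition (a) follows from $\|v_k\|=r_{n_k}$ and \eqref{inv}. Condition (d) follows
from $d_k\ge e_k-\tilde e_k$.

If the step is not a jump, the first alternative in (e) holds. At a jump, with
$n=n_k$, \eqref{jump1} and \eqref{jump2} give
$$
e_k/\gamma_k=S_n(e_k)+e_k^{1/q}\le c_n+S_{n+1}(\tilde e_k)+r_n\le3c_n,
$$
which is the second alternative.

Condition (c) is clear if $n_j=n_k$. Otherwise let $m:=n_k-1\ge n_j$. The definition
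of a support step and the monotonicity of $G_{m+1}$ give $\gamma_k\le\Gamma_m$. Using
\eqref{inv}, we obtain
$$
\frac1{\gamma_j}\le\frac1{e_j}\sum_{i=n_j}^mc_i+\frac1{G_{n_k}(e_j)}
\le\frac{r_{n_j}^2}{e_jc_m}+\frac1{\gamma_k}
\le\frac{24}{\Gamma_m}+\frac1{\gamma_k}\le\frac{25}{\gamma_k}.
$$

For (b), let $l$ be the last index with $e_k\le36r_l^q$. By \eqref{inv}, $l\ge n_k$.
Put
$$
y:=\sum_{i\ge n_k}\min\{1,c_i/c_l\}\chi_i,\qquad \sigma:=\lan y,\bar x\ran,\qquad
w_k:=e_ky/\sigma .
$$
Then $w_k\perp V_k$ and $\lan w_k,\bar x\ran=e_k$. We have $\sigma\ge S_{n_k}(e_k)$
and $\sigma\ge r_l^2/c_l\ge r_l\ge e_k^{1/q}/36$, so $\|w_k\|_\infty\le37\gamma_k$.
Also $\|y\|^2\le\sigma/c_l\le\sigma^2/r_l^2$, so $\|w_k\|\le e_k/r_l\le36e_k^{1/q'}$.

\noindent
{\bf Step 3: proof of \eqref{low}.}
Since $A$ vanishes on $[e_0,\infty)$, the number $N(e_k)$ is the integral of
$(A(u)/u)^{q'}$ over $(e_k,e_0]$. This interval is the union of the {\it regular}
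intervals $(\tilde e_j,e_j]$ and the {\it skipped} intervals
$(e_{j+1},\tilde e_j]$, $j<k$.

A vector $\chi_i$ is selected only after the error has fallen below $r_i^p$. So for
$u\le e_j$ the sum $A(u)$ contains only indices $i\ge n_{j+1}$. On a regular interval
$u\ge\frac78e_j$, and therefore $A(u)\le S_{n_j}(e_j)\le e_j/\gamma_j$. The integral
over this interval is at most $\frac18(8/7)^{q'}t_{j+1}^{q'}$.

Now consider a jump with $n=n_j$. On its skipped interval $A\le S_{n+1}$, so by
\eqref{jump2} the integral there is at most $r_n^p(c_n/(2r_n^p))^{q'}$. This does not
exceed the integral over $I_n:=(r_n^p,2r_n^p)$, where $A\ge c_n$. The interval $I_n$
is contained in $(e_j,e_0]$. By \eqref{jump1}, it lies below all intervals skipped
earlier, so it is covered by regular intervals. Again by \eqref{jump1}, the intervals
$I_n$ of different jumps are disjoint. Hence the skipped intervals together
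contribute no more than the regular ones, and \eqref{low} follows.

\noindent
{\bf Step 4: proof of {\rm(ii)}.}
We first observe that if $0<r_m\le r_n/2$, then the construction makes an idle step
with $n\le n_k\le m$. Indeed, by \eqref{jump1} the step after a jump is idle. By
\eqref{inv} and \eqref{drop}, a string of support steps without jumps that starts at
$n_k=n$ keeps the error at least $r_n^p/4\ge r_m^p$, so it cannot select $\chi_m$.

Choose indices $l_i<m_i$ with $r_{m_i}\le c_{l_i}/2$ and $l_{i+1}>m_i+1$. Let
$\bar x'$ be obtained from $\bar x$ by deleting the terms with indices $m_i+1$,
$i\ge1$. Perform Step 1 for $\bar x'$, using $\chi_{m_1+1},\chi_{m_2+1},\dots$, in
this order, in the idle steps. The tail of $\bar x'$ that starts at $\chi_{m_i}$ has
at most half the norm of the tail that starts at $\chi_{l_i}$. By the observation,
at least $i$ idle steps precede the selection of $\chi_{m_i}$. So $\chi_{m_i+1}$ is
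selected before $\chi_{m_i}$, and therefore
$$
\|\bar x-P_k\bar x\|^2\le2\|\bar x'-P_k\bar x'\|^2 .
$$
Thus (a) holds for $\bar x$ itself, again with $B=37$. Conditions (b)--(e) pass from
$\bar x'$ to $\bar x$ because $\bar x\ge\bar x'$. We apply Lemma \ref{Lreal} to
$\bar x$ and Step 3 to $\bar x'$.
\end{proof}

\subsection{Convergence rates for OMP(co)}

For OMP(co) we have $T_k=k$, and Lemmas \ref{Lup} and \ref{Llow} give our first main
result.

\begin{theorem}
\label{Trate}
Let $0<\|\bar x\|\le1$ and let $N$ be defined by \eqref{defN}.

\noindent
{\rm(i)} For every admissible $E$ with minimizer $\bar x$ and every step $k$ made by
OMP(co),
$$
k\le C\,N(e_k/C),
$$
where $C$ depends only on the constants of $E$.

\noindent
{\rm(ii)} If infinitely many coefficients of $\bar x$ vanish, there is an admissible
$E$ with minimizer $\bar x$, whose constants depend only on $p$ and $q$, on which
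OMP(co) meets no ties and
$$
k\ge(7/8)^{q'}N(e_k),\qquad k=0,1,\dots.
$$
\end{theorem}

If $\bar x$ has $s$ nonzero coefficients, then $A(u)\le s^{1/2}u^{1/p}$. For $p>q$
this gives $N(\e)\le a_*s^{q'/2}\e^{-1/a_*}$, so (i) contains the rate of Theorem
\ref{TNP}. As another example, let $p>q$ and $c_n\asymp1/n$. Then
$A(u)\asymp\log(1/u)$ as $u\to0$, and the worst error is of order
$k^{1-q}(\log k)^q$.

The next theorem answers the question posed in the introduction.

\begin{theorem}
\label{Tclass}
Let $p>q$, $a>0$ and $\bar x\in H$. Then $\bar x\in\cA^a$ if and only if the following
condition holds.

\noindent
{\rm(i)} When $a<q-1$: $\ c_n=O(n^{-\lambda})$ with
$\displaystyle\lambda=\frac12+\frac a{2(q-1)}$.

\noindent
{\rm(ii)} When $a=q-1$: $\ \displaystyle\sup_n\sum_{i=n}^{n^2}c_i<\infty$.

\noindent
{\rm(iii)} When $q-1<a<a_*$: $\ c_n=O(n^{-\lambda})$ with
$\displaystyle\lambda=\frac12+\frac{qa}{2(p-q)(a_*-a)}$.

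\noindent
{\rm(iv)} When $a=a_*$: there is $m$ such that $c_{n+m}\le c_n/2$ for all $n$.

\noindent
{\rm(v)} When $a>a_*$: $\ \bar x$ has finite support.

\noindent
Moreover, every $\bar x$ with infinite support is the minimizer of an admissible $E$
for which $\limsup_kk^{a_*}e_k>0$.

If $p=q=2$, then for every $a>0$ we have $\bar x\in\cA^a$ if and only if
$c_n=O(n^{-(1+a)/2})$.
\end{theorem}

\begin{proof}
Let $\omega:=\frac1q\bigl(1-\frac{q-1}a\bigr)$, so that $(\omega-1)q'=-1-1/a$. All
asymptotic statements in $\e,u,\rho$ refer to the limit $0$. By integration in one
direction and by \eqref{win2} in the other,
\begin{equation}
\label{NA}
N(\e)=O(\e^{-1/a})\iff A(u)=O(u^\omega).
\end{equation}
We first show that these two properties are equivalent to the condition stated in the
theorem. It follows from the definitions that, for $\rho\le1$,
\begin{equation}
\label{WA}
W(\rho)\le\min\{A_4(\rho^p),A_4(\rho^q)\},\qquad
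A(u)\le\sum_iW(2^{-i}u^{1/p}),
\end{equation}
where the sum is over those $i\ge0$ for which $2^{-i}u^{1/p}>(u/2)^{1/q}$.

\noindent
{\bf Case 1: $\omega\ne0$ or $p=q$.}
Let $\theta:=\max\{p\omega,q\omega\}$. By \eqref{win1} and \eqref{WA},
$A(u)=O(u^\omega)$ implies $W(\rho)=O(\rho^\theta)$. The converse also follows from
\eqref{WA}, since the sum there is dominated by a geometric series if $\omega\ne0$
and has one term if $p=q$. By \eqref{win3}, the estimate $W(\rho)=O(\rho^\theta)$ is
equivalent to
\begin{equation}
\label{nu}
\nu(\rho)=O(\rho^{2\theta-2}).
\end{equation}

If $\theta<1$, summation over dyadic $\rho$ shows that \eqref{nu} is equivalent to
$r_n=O(n^{-1/(2-2\theta)})$. Since $nc_{2n}^2\le r_n^2$, this is in turn equivalent to
$c_n=O(n^{-\lambda})$ with $\lambda=\frac12+\frac1{2-2\theta}$. These are the
conditions in (i), in (iii), and in the case $p=q=2$.

If $\theta=1$, that is $a=a_*$, then \eqref{nu} says that there is $m$ with
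$r_{n+m}\le r_n/2$ for all $n$. This follows from the condition in (iv). Conversely,
it implies $c_n\le r_n\le2m^{1/2}c_n$, and hence the condition in (iv) with a larger
$m$.

If $\theta>1$, that is $a>a_*$, then \eqref{nu} says that the integer $\nu(\rho)$
vanishes for small $\rho$. This is the condition in (v).

\noindent
{\bf Case 2: $\omega=0$ and $p>q$.}
Suppose that $A$ is bounded. As in Case 1, $W$ is bounded and $r_n=O(n^{-1/2})$.
Consider the indices $i\in[n,n^2]$ for large $n$. Those with $r_i\le n^{-2}$ contribute
at most $1$ to $\sum c_i$. The others satisfy $n^{-2}<r_i\le n^{-1/4}$. Since $p>q$,
this range is covered by a bounded number of intervals $[u^{1/q},u^{1/p}]$, and each
of them contributes at most $\sup A$. So the condition in (ii) holds.

Conversely, that condition implies $c_n=O(1/n)$, and hence $r_n=O(n^{-1/2})$. The
squares of the terms of $A(u)$ add up to at most $u^{2/p}$. By the Cauchy--Schwarz
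inequality, the terms with $i\le u^{-2/p}$ contribute at most $1$. The others have
$u^{-2/p}<i\le Cu^{-2/q}$, and for small $u$ this range is covered by a bounded
number of intervals $[n,n^2]$. So $A$ is bounded.

We now return to the algorithm. If $\bar x$ satisfies the stated condition, then
\eqref{NA} and Theorem \ref{Trate}(i) give $k\le Ce_k^{-1/a}$ as long as $e_k>0$.
Thus $\bar x\in\cA^a$.

Conversely, let $\bar x\in\cA^a$. We may assume that its support is infinite. Take
$E$, the subsequence $\{c_n'\}$ and its function $N'$ from Lemma \ref{Llow}(ii). There
is $\eta>0$ such that $e_k\le\eta k^{-a}$ for large $k$. Given a small $\e$, choose $k$
between $(\eta/\e)^{1/a}$ and $2(\eta/\e)^{1/a}$. Then $e_k\le\e$, and
\begin{equation}
\label{Nprime}
N'(\e)\le N'(e_k)\le2(8/7)^{q'}(\eta/\e)^{1/a}.
\end{equation}
By what we have proved, $\{c_n'\}$ satisfies the stated condition. So does $\{c_n\}$.
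For the power decay conditions and for (ii) this follows from
$c_{2n}\le c_{2n-1}\le c_n'$. In (iv) we replace $m$ by $2m+1$. In (v) we have reached
a contradiction, since $\{c_n'\}$ has infinite support.

Finally, let $p>q$, let $\bar x$ have infinite support, and suppose that
$e_k=o(k^{-a_*})$ for the function $E$ of Lemma \ref{Llow}(ii). Then \eqref{Nprime}
holds with $a=a_*$ and arbitrarily small $\eta$. By \eqref{win2}, \eqref{win1} and
\eqref{WA}, the sequence $\{c_n'\}$ has $A(u)=o(u^{1/p})$ and $W(\rho)=o(\rho)$. By
\eqref{win3}, it has $\nu(\rho)\to0$, which is impossible for infinite support.
\end{proof}

For a sparse minimizer the quantity of interest is the number of steps after which
the algorithm stops.

\begin{theorem}
\label{Tstop}
Let $\bar x$ have finite support, $0<\|\bar x\|\le1$, and let
$$
Q:=\sum_{m\ge0}2^{m\frac{p-q}{q-1}}\,\nu(2^{-m})^{\frac q{2(q-1)}} .
$$
For every admissible $E$ with minimizer $\bar x$, OMP(co) stops at $\bar x$ after at
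most $CQ$ steps, where $C$ depends only on the constants of $E$. For some admissible
$E$ with minimizer $\bar x$ it makes at least $cQ$ steps, where $c>0$ and the
constants of $E$ depend only on $p,q$.
\end{theorem}

\begin{proof}
By Theorem \ref{Trate}, it is enough to show that $N(0)\asymp Q$ with constants
depending only on $p,q$. For $m\ge0$ and $2^{-(m+1)p}<u\le2^{-mp}$, we have
$$
W(2^{-m})\le A_{2^p}(u),\qquad A(u)\le\sum_{l\ge m}W(2^{-l}).
$$
The second estimate with $m=0$ also holds for $1<u<2$. We integrate, using
\eqref{win1} for the lower bound and the discrete Hardy inequality for the upper
bound, and obtain
$$
N(0)\asymp\sum_{m\ge0}2^{mp(q'-1)}W(2^{-m})^{q'}.
$$
By \eqref{win3} and the identity $p(q'-1)-q'=\frac{p-q}{q-1}$, this sum is equivalent
to $Q$.
\end{proof}

If $q=2$ and $\bar x$ has $s$ nonzero coefficients, the formula simplifies to
$Q\asymp\sum_{n=1}^sr_n^{2-p}$. For $p=q=2$ it gives $Q=s$, in agreement with
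\cite{Z}.

\subsection{Main results for WCGA(co)}

The weakness sequence affects the worst case only through the sums $T_k$. No
monotonicity or other regularity of $\{t_k\}$ is needed.

\begin{theorem}
\label{Tweak}
Let $t_k\in(0,1]$ and $\sum_kt_k^{q'}=\infty$. Then Theorems \ref{Trate},
\ref{Tclass} and \ref{Tstop} hold for WCGA(co), provided that $k$ steps are counted
as $T_k$. The upper bounds hold for every run, and the lower bounds for some run. In
particular, $e_k=O(T_k^{-a})$ for every admissible $E$ with minimizer $\bar x$ and
every run if and only if $\bar x\in\cA^a$.
\end{theorem}

\begin{proof}
Lemmas \ref{Lup} and \ref{Llow} were proved for general $\{t_k\}$. The only other
change is in the derivation of \eqref{Nprime}, where we need, for each large $y$, an
index $k$ with $y\le T_k\le2y$. It exists because $T_k\to\infty$ and
$T_{k+1}-T_k\le1$.
\end{proof}

\end{document}
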